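# The exact threshold in the second-order Lagrange multiplier rule for minimizing sequences

Claude

*Autonomous unpublished manuscript*

**Key words:** equality constraints, Lagrange multiplier rule, minimizing sequence, second-order conditions, abnormal point, semiconcave function, 2-smoothable space.

**AMS Mathematics Subject Classification:** 49K27, 46B20.

**Abstract.** We consider minimization under finitely many, possibly degenerate, equality constraints on a Banach space. The data are continuous and have second-order Taylor expansions at admissible points. Suppose that the objective can be decreased by at most Δ within a ball centered at an admissible point. For every Banach space we find the largest Δ that guarantees, in all such problems, an admissible point of the ball with prescribed bounds on the first two derivatives of the Lagrange function. This threshold is the value of an extremal problem for semiconcave functions. We compute it for Hilbert spaces of dimension at least two and for $L_p[0,1]$, $2\le p<\infty$. We also prove that the second-order rule for minimizing sequences holds exactly in the 2-smoothable spaces. Under first-order assumptions, the estimate of Arutyunov and Zhukovskiy is obtained with the best constant.

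## 1 Introduction

Let $X\ne\{0\}$ be a real Banach space, and let $B_X(x,r)$ be its closed ball with center $x$ and radius $r$. For an integer $k\ge0$ and functions $f_0,\dots,f_k:X\to\mathbb R$, we study the problem
$$f_0(x)\to\min,\qquad F(x):=(f_1(x),\dots,f_k(x))=0. \tag{1.1}$$
Its admissible set is $\mathcal M:=F^{-1}(0)$, and its Lagrange function is $L(x,\lambda):=\sum_{i=0}^k\lambda_if_i(x)$. For $x_0\in\mathcal M$ and $R>0$ put
$$\Delta=\Delta(x_0,R):=f_0(x_0)-\inf\{f_0(x):x\in\mathcal M\cap B_X(x_0,R)\}.$$

Arutyunov and Zhukovskiy [8, Theorem 2.1] proved the following for Fréchet differentiable data. If $\Delta<\infty$ and $\varepsilon>0$, then there are a point $\widehat x\in\mathcal M\cap B_X(x_0,R)$ with $f_0(\widehat x)\le f_0(x_0)$ and a unit vector $\lambda$ with $\lambda_0\ge0$ such that
$$\|L_x(\widehat x,\lambda)\|\le(1+\varepsilon)\lambda_0\Delta/R. \tag{1.2}$$
This yields a minimizing sequence along which $L_x\to0$. Estimate (1.2) holds trivially at abnormal points, where $F'$ is not onto, and it does not distinguish minima from maxima. Both facts call for an estimate of $L_{xx}$. As recorded in [8], such estimates were obtained for Hilbert spaces in [3, 5].

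We determine, for every Banach space, exactly which pairs of bounds on $L_x$ and $L_{xx}$ can be guaranteed in terms of $\Delta$ and $R$. As in [8], the derivatives need not be continuous and the constraints need not be regular. We then characterize the spaces in which the second-order rule for minimizing sequences is valid.

The form of our second-order condition comes from the theory of attained minima of smooth problems. It is due to Arutyunov [2], and its refinement at abnormal points is due to Arutyunov and Karamzin [6]. For $k=0$, the qualitative positive result in 2-smoothable spaces follows from the Borwein–Preiss principle [11]. First-order rules for minimizing sequences of nonsmooth problems are developed in [13]. Wang [19] recently characterized the 2-smoothable spaces by a different second-order property, the existence of proximal subgradients of continuous concave functions.

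## 2 Main results

We use one of the following assumptions.

**(A1)** The functions $f_i$ are continuous. For each $x\in\mathcal M$ there are $f_i'(x)\in X^*$ such that $f_i(x+h)=f_i(x)+f_i'(x)h+o(\|h\|)$ as $h\to0$ in any fixed finite-dimensional subspace.

**(A2)** In addition to (A1), this remainder equals $\frac12f_i''(x)[h,h]+o(\|h\|^2)$ in the same sense, where $f_i''(x)$ is a bounded symmetric bilinear form on $X$.

Fréchet differentiability implies (A1). Euclidean norms are denoted by $|\cdot|$. We look for points satisfying
$$\widehat x\in\mathcal M,\qquad\|\widehat x-x_0\|<R,\qquad f_0(\widehat x)\le f_0(x_0). \tag{2.1}$$

**Theorem 2.1.** *Let (A1) hold and $\Delta<\infty$. Then there are a point $\widehat x$ satisfying (2.1) and a unit vector $\lambda$ with $\lambda_0\ge0$ such that*
$$\|L_x(\widehat x,\lambda)\|\le\lambda_0\Delta/R.$$
*Moreover, either $\lambda_0>0$, or $(\lambda_1,\dots,\lambda_k)=\lim F(y_j)/|F(y_j)|$ for some $y_j\notin\mathcal M$ with $y_j\to\widehat x$ and $f_0(y_j)<f_0(\widehat x)$.*

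This contains (1.2), and linear problems show that the constant is optimal. The last assertion is an enhanced Fritz John condition of the kind known for $C^1$ data [10]. Theorem 2.1 is the elementary part of the paper: it needs only an Ekeland-type principle and Halkin's fixed-point argument [15].

Assume now (A2). We call $x\in\mathcal M$ **$(a,b)$-stationary** if for every $h\in\ker F'(x)$ there are a unit vector $\lambda$ with $\lambda_0\ge0$ and a closed subspace $\Pi\subset\ker F'(x)$ such that
$$\|L_x(x,\lambda)\|\le a\lambda_0,\qquad L_{xx}(x,\lambda)[w,w]\ge-b\lambda_0\|w\|^2\quad\forall w\in\Pi\cup\{h\}, \tag{2.2}$$
and the codimension of $\Pi$ in $X$ is $k$ if $F'(x)$ is onto, and at most $k-1$ otherwise. If $F'(x)$ is onto, this forces $\lambda_0>0$ and $\Pi=\ker F'(x)$.

Let $\mathcal P_X(a,b)$ be the class of functions $\varphi:X\to\mathbb R$ such that, for all $x,h\in X$,
$$\varphi(x+h)-\varphi(x)\le a\|h\|,\qquad\varphi(x+h)+\varphi(x-h)-2\varphi(x)\le b\|h\|^2.$$
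An inequality whose constant is $\infty$ is omitted. Put
$$\Omega_X(a,b,R):=\sup\Big\{\inf_{\|x\|>R}\varphi(x):\ \varphi\in\mathcal P_X(a,b),\ \varphi\ge0,\ \varphi(0)=0\Big\}.$$
Clearly $\Omega_X(a,\infty,R)=aR$, which corresponds to Theorem 2.1. The following theorem is our main result.

**Theorem 2.2.** *Let $X$ be any Banach space and $a,b,R\in(0,\infty)$.*

*(i) If (A2) holds and $\Delta(x_0,R)\le\Omega_X(a,b,R)$, then there is an $(a,b)$-stationary point $\widehat x$ satisfying (2.1).*

*(ii) For every $c>\Omega_X(a,b,R)$ there is a problem with $k=0$ and $f_0\in C^\infty(X)$ such that $\Delta(0,R)<c$ and no point $x\in B_X(0,R)$ with $f_0(x)\le f_0(0)$ is $(a,b)$-stationary.*

A norm is called *$K$-smooth* if
$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2K\|h\|^2\quad\forall x,h.$$
A space is *2-smoothable* if it has an equivalent norm that is $K$-smooth for some $K$. One can take $K=1$ in a Hilbert space, and $K=p-1$ in $L_p$ for $2\le p<\infty$ (see [9]).

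**Theorem 2.3.** *Let $a,b,R\in(0,\infty)$.*

*(i) If the norm of $X$ is $K$-smooth, then*
$$\Omega_X(a,b,R)\ge\int_0^R\min\{a,bt/K\}\,dt. \tag{2.3}$$

*(ii) Equality holds in (2.3) for Hilbert spaces of dimension at least two, with $K=1$. It also holds for $L_p[0,1]$, $2\le p<\infty$, and its closed subspaces of finite codimension, with $K=p-1$.*

*(iii) $\Omega_X(a,b,R)>0$ if and only if $X$ is 2-smoothable. This is also true for $a=\infty$.*

For example, let the norm be $K$-smooth, let (A2) hold, and let $0<\Delta<\infty$ and $0<\varepsilon\le1$. Then there is an $(a,b)$-stationary point satisfying (2.1) with
$$a=(1+\varepsilon)\frac{\Delta}{R},\qquad b=\frac{K(1+\varepsilon)^2}{2\varepsilon}\,\frac{\Delta}{R^2}, \tag{2.4}$$
since the integral in (2.3) then equals $\Delta$. Thus (1.2) and a second-order estimate hold at the same point with the same multiplier.

**Remark.** Let $f_1,\dots,f_k\in X^*$ be linearly independent, and let $\pi$ be a bounded projection onto their common kernel $X_0$. If $f_0=u\circ\pi$, then every $(a,b)$-stationary point of (1.1) is $(a,b)$-stationary for the unconstrained minimization of $u$ on $X_0$. The integral in (2.3) is strictly increasing in $b$. Hence Theorems 2.2(ii) and 2.3(ii), applied to $X_0$, show that in infinite-dimensional Hilbert spaces and in $L_p[0,1]$, $2\le p<\infty$, the coefficient of $\Delta/R^2$ in (2.4) is optimal for every $k$ and every $\varepsilon\in(0,1]$.

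**Theorem 2.4.** *(i) Let $X$ be 2-smoothable, let (A2) hold, and let $f_0$ be bounded below on $\mathcal M\neq\emptyset$. Then there are $(1/n,1/n)$-stationary points $x^n\in\mathcal M$ with $f_0(x^n)\to\inf_{\mathcal M}f_0$.*

*(ii) If $X$ is not 2-smoothable, then there is a $C^\infty$ function $f:X\to[0,1]$ such that*
$$\inf_{\|h\|=1}f''(x)[h,h]<-1\quad\forall x\in X.$$

A space with a 2-smoothable closed subspace of finite codimension is itself 2-smoothable. By the Remark, assertion (i) therefore fails for every $k$ in every space that is not 2-smoothable.

The proofs are organized as follows. An extremal function for $\Omega_X$ serves as a perturbation that creates a constrained local minimum (Lemma 3.1). Lemmas 3.2–3.5 derive (2.2) at this minimum from the Taylor expansion alone, by means of regular zeros of quadratic mappings. For the converse, we take the lower envelope $w$ of all positive smooth functions on a ball that have no stationary points at or below the level $c$. We show that $c-w$ satisfies the inequalities defining $\mathcal P(a,b)$ (Lemmas 3.6 and 3.7). So either a counterexample exists or $\Omega_X\ge c$.

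## 3 Auxiliary assertions

We use two known theorems. The first is the Borwein–Preiss principle in the form due to Li and Shi (see [17] and [12, Theorem 2.5.2]).

**Theorem 3.1.** *Let $D\subset X$ be closed, and let $g:D\to\mathbb R$ be lower semicontinuous and bounded below. Let $\rho:X\to[0,\infty)$ be continuous, with $\rho(0)=0$, and suppose that $\rho(y_j)\to0$ implies $y_j\to0$. Let $\delta_i>0$, $i\ge0$. Then for every $x_1\in D$ there are $z_i\in D$ such that $G:=g+\sum_i\delta_i\rho(\cdot-z_i)$ attains its minimum on $D$, and $\min_DG\le g(x_1)$.*

By a *dyadic martingale* we mean $M_n=d_1+\dots+d_n$, where $d_j=\varepsilon_jh_j(\varepsilon_1,\dots,\varepsilon_{j-1})$, the $h_j$ are $X$-valued, and the $\varepsilon_j$ are independent symmetric signs. The second theorem is due to Pisier [18].

**Theorem 3.2.** *If there is $C$ such that $\mathbb E\|M_n\|^2\le C\sum_j\mathbb E\|d_j\|^2$ for all dyadic martingales in $X$, then $X$ is 2-smoothable.*

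The class $\mathcal P_X(a,b)$ is preserved by translations, by convex combinations, and by finite-valued pointwise lower limits of nets.

**Lemma 3.1.** *Let the $f_i$ be continuous, $0<a<\infty$, $0<b\le\infty$ and $\Delta\le\Omega:=\Omega_X(a,b,R)$. Then there are $\varphi\in\mathcal P_X(a,b)$ and a point $\widehat x$ that satisfies (2.1) and is a local minimizer of $f_0+\varphi$ on $\mathcal M$.*

*Proof.* Let $\varphi_0$ be the lower limit of a maximizing sequence in the definition of $\Omega$. Then $\varphi_0\in\mathcal P_X(a,b)$, $\varphi_0\ge0$, $\varphi_0(0)=0$, and $\varphi_0(x)\ge\Omega$ for $\|x\|\ge R$. Put $D:=\mathcal M\cap B_X(x_0,R)$. If $x_0$ minimizes $f_0+\varphi_0(\cdot-x_0)$ on $D$, we are done.

Otherwise $\Omega\ge\Delta>0$, and there are $x_1\in D$ and $\theta\in(0,1)$ with
$$f_0(x_1)+\varphi_0(x_1-x_0)<f_0(x_0)-\theta\Omega.$$
The function $\rho(x):=\sum_{j\ge1}8^{-j}\varphi_0(2^jx)$ belongs to $\mathcal P_X(a,b)$, and $\rho(x)\ge8^{-j}\Omega$ for $\|x\|\ge2^{-j}R$. Apply Theorem 3.1 to $g:=f_0+(1-\theta)\varphi_0(\cdot-x_0)$ with $\sum\delta_i=\theta$. We obtain a minimizer $\widehat x$ of $f_0+\varphi$ on $D$, where
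$$\varphi:=(1-\theta)\varphi_0(\cdot-x_0)+\sum_i\delta_i\rho(\cdot-z_i)\in\mathcal P_X(a,b),$$
and $g(\widehat x)<f_0(x_0)-\theta\Omega$. Hence $f_0(\widehat x)<f_0(x_0)$ and
$$(1-\theta)\varphi_0(\widehat x-x_0)<\Delta-\theta\Omega\le(1-\theta)\Omega.$$
Therefore $\|\widehat x-x_0\|<R$. □

A zero $z$ of a polynomial mapping $\Psi$ between finite-dimensional spaces is *regular* if $\Psi'(z)$ is onto. We use the following standard fact.

**(B)** *If $z$ is a regular zero of $\Psi$, and continuous mappings $\Psi_t$ converge to $\Psi$ uniformly near $z$, then eventually they have zeros $z_t\to z$. If the convergence is in $C^1$, these zeros are eventually regular.*

To see this, take a continuous local right inverse $\sigma$ of $\Psi$ with $\sigma(0)=z$, and apply Brouwer's theorem to $\eta\mapsto\eta-\Psi_t(\sigma(\eta))$ on small balls.

In Lemmas 3.2–3.4, $E$ and $Y$ are finite-dimensional Euclidean spaces, $E$ carries a second norm $\|\cdot\|$ that defines $\mathcal P_E$, and $0\le\beta<\infty$. Limits of unit multipliers and of subspaces of $E$ are taken along subsequences, by compactness.

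**Lemma 3.2.** *Let $g:E\to\mathbb R$ and $\Phi:E\to Y$ be polynomials of degree at most two, and let $P\in\mathcal P_E(\infty,\beta)$ be continuous. Suppose that $g+P$ has a local minimum on $\Phi^{-1}(0)$. Then there are $(\lambda_0,\nu)\neq0$ with $\lambda_0\ge0$, $\nu\in Y$, and a subspace $\Pi$ of codimension at most $\dim Y$ such that*
$$\lambda_0\big(g''[w,w]+\beta\|w\|^2\big)+\langle\nu,\Phi''[w,w]\rangle\ge0\quad\forall w\in\Pi.$$

*Proof.* We use the penalty method, as in [2]. Let $v$ be the local minimizer, and let $u_j$ minimize
$$g(u)+P(u)+|u-v|^4+\tfrac j2|\Phi(u)|^2$$
on a small closed ball about $v$. Every cluster point $u$ of $(u_j)$ satisfies $\Phi(u)=0$ and $(g+P)(u)+|u-v|^4\le(g+P)(v)$. Hence $u_j\to v$.

For large $j$, small symmetric second differences of the penalized function at $u_j$ are nonnegative. For $w\in\ker\Phi'(u_j)$ this gives
$$g''[w,w]+\beta\|w\|^2+12|u_j-v|^2|w|^2+\langle j\Phi(u_j),\Phi''[w,w]\rangle\ge0.$$
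Normalize $(1,j\Phi(u_j))$ and pass to the limit. □

Let $Q(u)=Q[u,u]$ be a quadratic mapping from $E$ to $Y$, let $m:=\dim Y$, and let $y\in Y$. Consider the following condition.

**H$(Q,y)$:** *for every $\mu\neq0$ with $\langle\mu,y\rangle\ge0$, the form $\langle\mu,Q\rangle$ is negative definite on some $m$-dimensional subspace.*

Equivalently, none of these forms is nonnegative on a subspace of codimension at most $m-1$. For $y=0$ and $A=0$, the next lemma is Agrachev's lemma on regular zeros [1, Chapter 20]; see [7] for further results on homogeneous mappings. We need a bound that is uniform in the linear term.

**Lemma 3.3.** *If H$(Q,y)$ holds, then there is $C$ such that for every linear $A:E\to Y$ the mapping $\Phi_A(u):=y+Au+Q(u)$ has a regular zero with $|u|\le C$.*

*Proof.* We use induction on $m$. The case $m=0$ is trivial. Let $m\ge1$; then $\dim E\ge m$.

*Step 1. There is $C_1$ such that $\Phi_A$ has a regular zero with $|u|\le C_1$ whenever $\|A\|\ge C_1$.*

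Otherwise there are $A_j$ with $\|A_j\|\to\infty$ such that $\Phi_{A_j}$ has no regular zero with $|u|\le j$. Take singular value decompositions: $A_je_i^j=\sigma_i^jy_i^j$ for $i\le m$, and $A_je_i^j=0$ for $i>m$. We may assume that the orthonormal bases converge to $(e_i)$ and $(y_i)$, that $\sigma_i^j\to\infty$ for $i\le d$, where $d\ge1$, and that the other singular values converge to finite limits. Put
$$U_j\tau:=\sum_{i\le d}\tau_ie_i^j/\sigma_i^j+\sum_{i>d}\tau_ie_i^j,$$
$$Y_1:=\operatorname{span}\{y_i:i\le d\},\qquad E_1:=\operatorname{span}\{e_i:i>d\}.$$
In the variables $\eta=\sum_{i\le d}\tau_iy_i\in Y_1$ and $u=\sum_{i>d}\tau_ie_i\in E_1$, the polynomials $\Phi_{A_j}\circ U_j$ converge to
$$\Psi(\eta,u)=y+\eta+Bu+Q(u),$$
where $B$ is linear.

Let $\pi$ be the orthogonal projection onto $Y_1^\perp$. Since $E_1$ has codimension $d$, condition H$(\pi Q|_{E_1},\pi y)$ holds. By induction, $\pi(y+Bu+Q(u))$ has a regular zero, and hence so does $\Psi$. By (B), the mappings $\Phi_{A_j}$ have a bounded sequence of regular zeros, which is a contradiction.

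*Step 2. Every $\Phi=\Phi_A$ has a regular zero.*

First let $y\neq0$, and let $\pi$ now be the orthogonal projection onto $y^\perp$. Put $E_0:=\{e:Q[e,\cdot]=0\}$. After factoring out $E_0\cap\ker A$, we may assume that $A$ is injective on $E_0$. Suppose that $\Phi$ has no regular zero. Put
$$s(u):=\langle\Phi(u),y\rangle/|y|^2,\qquad S:=\{u:\pi\Phi(u)=0,\ 0<s(u)\le1\}.$$
Then $0\in S$. For $u\in S$ and $s=s(u)$,
$$s^{-1}\Phi(u+\sqrt s\,w)=y+s^{-1/2}\Phi'(u)w+Q(w).$$
Step 1 therefore gives
$$\|\Phi'(u)\|\le C_1\sqrt{s(u)}\quad\forall u\in S. \tag{3.1}$$

Write $u=u_0+u_1$ with $u_0\in E_0$ and $u_1\perp E_0$. Since $\Phi'(u)=A+2Q[u_1,\cdot]$, the component $u_1$ is bounded on $S$. Then $Au_0=\Phi(u)-\Phi(u_1)$ is bounded too. So $S$ is bounded.

A minimizer of $s$ on $S$ would be a local minimizer of $s$ under the $m-1$ constraints $\pi\Phi=0$. Lemma 3.2 with $P=0$, $\beta=0$ would then give a vector $\mu=\lambda_0y/|y|^2+\nu$, $\nu\perp y$, violating H$(Q,y)$. Hence $\inf_Ss=0$. By (3.1), there is $z$ with $\Phi(z)=0$ and $\Phi'(z)=0$, that is, $\Phi(u)=Q(u-z)$.

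It follows that $Q^{-1}(y)$ is nonempty and compact. Let $v$ maximize $|v|^2$ on this set, with maximum $c$. By homogeneity, $v$ is a local minimizer of $c\langle Q(u),y\rangle/|y|^2-|u|^2$ under the constraints $\pi Q(u)=0$. Lemma 3.2 gives a vector $\mu=\lambda_0cy/|y|^2+\nu$, which again violates H$(Q,y)$. This settles the case $y\ne0$.

If $y=0$, then H$(Q,y')$ holds for every $y'$. Choose $u_0$ with $\Phi(u_0)\neq0$, and apply the case just proved to $\Phi(u_0+\cdot)$.

*Step 3.* By (B), a regular zero persists under small changes of $A$. Step 2 and the compactness of $\{\|A\|\le C_1\}$ give a uniform bound on this set. Step 1 covers the remaining operators. □

The next lemma is related to the multiplier rules for quadratic forms on intersections of quadrics in [4]. Its hypothesis involves only the regular zeros.

**Lemma 3.4.** *Let $m\ge1$, and let $q$ be a quadratic form on $E$. Let $P\in\mathcal P_E(\infty,\beta)$ be continuous and positively homogeneous of degree two, with $P\le\frac\beta2\|\cdot\|^2$. Suppose that $q+P\ge0$ at all regular zeros of $Q$. Then for every $h\in E$ there are a unit vector $(\lambda_0,\mu)$ with $\lambda_0\ge0$ and a subspace $\Pi$ of codimension at most $m-1$ such that*
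$$\lambda_0\big(q(w)+\tfrac\beta2\|w\|^2\big)+\langle\mu,Q(w)\rangle\ge0\quad\forall w\in\Pi\cup\{h\}. \tag{3.2}$$

*Proof.* The case $Q=0$ is trivial, and the set of those $h$ for which the assertion holds is closed. So we may assume that $y:=Q(h)\neq0$. If H$(Q,y)$ fails, then (3.2) holds with $\lambda_0=0$.

Let H$(Q,y)$ hold. By Lemma 3.3 with $A=Q'(v)$, every $v\in Q^{-1}(y)$ lies within distance $C$ of a regular zero of $Q$. By homogeneity and continuity, $(q+P)(v)\ge-o(|v|^2)$ as $|v|\to\infty$ in $Q^{-1}(y)$. Hence, for $\varepsilon>0$, the function $G:=q+P+\varepsilon|\cdot|^2$ attains its minimum $c\le G(h)$ on $Q^{-1}(y)$, say at $v$.

By homogeneity, $v$ is a local minimizer of $G-c\langle Q,y\rangle/|y|^2$ under the constraints $\pi Q=0$, where $\pi$ is the orthogonal projection onto $y^\perp$. Take $\lambda_0,\nu,\Pi$ from Lemma 3.2 and put $\mu:=\nu-\lambda_0cy/|y|^2$. Then $(\lambda_0,\mu)\neq0$, and (3.2) holds on $\Pi$ with $q+\varepsilon|\cdot|^2$ in place of $q$. It also holds at $h$, because
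$$\lambda_0G(h)+\langle\mu,y\rangle=\lambda_0(G(h)-c)\ge0.$$
Normalize and let $\varepsilon\to0$. □

**Lemma 3.5.** *Let (A2) hold, $a,b\in(0,\infty)$ and $\varphi\in\mathcal P_X(a,b)$. Then every local minimizer of $f_0+\varphi$ on $\mathcal M$ is $(a,b)$-stationary.*

*Proof.* We may assume that the minimizer is $0$ and that $f_0(0)=\varphi(0)=0$. All derivatives are taken at $0$. Put $A:=F'$, $N:=\ker A$, $Y:=(AX)^\perp$ and $m:=\dim Y$. Let $\pi$ be the orthogonal projection of $\mathbb R^k$ onto $Y$, and let $W$ be a finite-dimensional complement of $N$. Fix $h\in N$. We must obtain (2.2) with a subspace of codimension at most $d:=\max\{m-1,0\}$ in $N$.

*Step 1: a linear term for $\varphi$.* Each function $t\mapsto\varphi(tx)-\frac b2t^2\|x\|^2$ is continuous and midpoint concave, hence concave. So the directional derivative $\varphi'(0;x)$ exists, and $\varphi(x)\le\varphi'(0;x)+\frac b2\|x\|^2$. The inequality
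$$\varphi(tx_1)+\varphi(tx_2)\le2\varphi\big(t(x_1+x_2)/2\big)+O(t^2)$$
shows that $\varphi'(0;\cdot)$ is superadditive. The Hahn–Banach theorem gives a linear functional $\xi\ge\varphi'(0;\cdot)\ge-a\|\cdot\|$. Thus
$$\|\xi\|\le a,\qquad r:=\varphi-\xi\le\tfrac b2\|\cdot\|^2.$$

Put $\ell:=f_0'+\xi$. Let $E\subset N$ be a finite-dimensional subspace containing $h$, with $\ell|_E\neq0$ if $\ell|_N\neq0$. Equip $V:=E\oplus W$ with a Euclidean norm $|\cdot|\ge\|\cdot\|$, and put $Q(u):=\frac12\pi F''[u,u]$ for $u\in E$.

*Step 2: a quadratic term for $\varphi$.* For $0<\delta<1/b$ put $\beta:=b/(1-b\delta)$. Then
$$b\|e\|^2-|w-e|^2/\delta\le\beta\|w\|^2\quad\forall e,w\in V. \tag{3.3}$$
Consider the sup-convolution (see [16])
$$r_\delta(x):=\sup_{z\in V}\Big(r(z)-\frac{|x-z|^2}{2\delta}\Big),\qquad x\in V.$$
It satisfies $r_\delta\ge r$ and, by (3.3), $-|x|^2/(2\delta)\le r_\delta(x)\le\frac\beta2\|x\|^2$. Write the variables in the suprema for $r_\delta(x\pm w)$ as $z\pm e$. The parallelogram law and (3.3) give
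$$r_\delta(x+w)+r_\delta(x-w)\le\sup_{z,e}\Big(2r(z)+b\|e\|^2-\frac{|x-z|^2+|w-e|^2}{\delta}\Big)\le2r_\delta(x)+\beta\|w\|^2.$$

The function $r_\delta+|\cdot|^2/(2\delta)$ is convex. Together with the two-sided bound, this shows that the functions $t^{-2}r_\delta(t\,\cdot)$, $t>0$, are uniformly Lipschitz on bounded sets. Therefore
$$P(x):=\liminf_{t\downarrow0}t^{-2}r_\delta(tx)$$
is continuous, is positively homogeneous of degree two, belongs to $\mathcal P_V(\infty,\beta)$, and does not exceed $\frac\beta2\|x\|^2$.

*Step 3: admissible variations.* Let $v$ be a regular zero of $Q$. (If $m=0$, every $v\in E$ is one.) There is $w_0\in W$ such that $(v,w_0)$ is a regular zero of
$$\Psi(u,w):=Aw+\tfrac12F''[u,u],\qquad(u,w)\in E\times W.$$
By (A2), $t^{-2}F(tu+t^2w)\to\Psi(u,w)$ uniformly on bounded sets as $t\downarrow0$. So (B) provides, for all small $t>0$, points
$$x_t\in\mathcal M\cap V\quad\text{with}\quad x_t/t\to v.$$

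*Step 4: multipliers for $E$.* Suppose first that $\ell|_N=0$. Then $\ell+A^*\nu=0$ for some $\nu\in AX$. Put $q(x):=\frac12(f_0''+\langle\nu,F''\rangle)[x,x]$. For the points of Step 3,
$$0\le f_0(x_t)+\varphi(x_t)+\langle\nu,F(x_t)\rangle\le q(x_t)+r_\delta(x_t)+o(t^2).$$
Hence $q(v)+P(v)\ge0$ at every regular zero $v$ of $Q$. If $m\ge1$, apply Lemma 3.4. If $m=0$, then (3.2) holds on all of $E$ with $\lambda_0=1$ and $\mu=0$. In both cases the nonzero vector $\lambda:=(\lambda_0,\lambda_0\nu+\mu)$ satisfies
$$L_x(0,\lambda)=-\lambda_0\xi,\qquad\tfrac12L_{xx}(0,\lambda)[w,w]=\lambda_0q(w)+\langle\mu,Q(w)\rangle\quad(w\in E).$$
Normalize $\lambda$ and let $\delta\to0$. We obtain a unit vector $\lambda^E$ and a subspace $\Pi_E\subset E$ of codimension at most $d$ in $E$ that satisfy (2.2).

Suppose now that $\ell|_N\neq0$. For the points of Step 3 we have $0\le\ell(x_t)+O(t^2)$, so $\ell(v)\ge0$. Since $-v$ is also a regular zero, $\ell(v)=0$. In particular, $m\ge1$. Apply Lemma 3.4 with $q=-\ell^2$, $P=0$, $\beta=0$ to a vector $h'\in E$ with $\ell(h')\neq0$. Inequality (3.2) at $h'$ forces $\mu\neq0$, and $\langle\mu,Q\rangle\ge0$ on $\Pi\cup\{h'\}$. Normalize $\mu$ and let $h'\to h$. We again obtain $\lambda^E=(0,\mu)$ and $\Pi_E$ satisfying (2.2).

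*Step 5: passage to $N$.* An Auerbach basis of $E/\Pi_E$ and the Hahn–Banach theorem give $\ell_1^E,\dots,\ell_d^E\in X^*$ of norm at most one such that
$$\operatorname{dist}(w,\Pi_E)\le\sum_i|\ell_i^E(w)|\quad\forall w\in E.$$
Order the spaces $E$ by inclusion. Along a subnet, $\lambda^E\to\lambda$ and $\ell_i^E\to\ell_i$ in the weak-star topology. Put $\Pi:=N\cap\bigcap_i\ker\ell_i$. For $w\in\Pi$ we have $\operatorname{dist}(w,\Pi_E)\to0$. Since the forms $f_i''$ are bounded, (2.2) passes to the limit. □

We turn to the construction of counterexamples. Fix $a\in(0,\infty]$ and $b,c,R\in(0,\infty)$. Let $Z\ne\{0\}$ be a finite-dimensional normed space, and put $B:=B_Z(0,R)$. For $u\in C^2(Z)$ and $z\in Z$ consider the condition
$$u(z)>c,\quad\text{or}\quad\|u'(z)\|>a,\quad\text{or}\quad u''(z)[\zeta,\zeta]<-b\|\zeta\|^2\ \text{ for some }\zeta\in Z. \tag{3.4}$$
Let $\mathcal G(Z,R)$ be the set of $u\in C^2(Z)$ that are positive and satisfy (3.4) at every point of $B$.

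**Lemma 3.6.** *Let $u,v\in C^2(Z)$. Suppose that $u$ satisfies (3.4) on $B\cap\{u\le v\}$ and $v$ satisfies it on $B\cap\{v\le u\}$. Then $\min\{u,v\}$ is a uniform limit on $B$ of $C^\infty$ functions that satisfy (3.4) on all of $B$.*

*Proof.* By compactness, the hypothesis survives small perturbations of $u,v$ in $C^2(B)$. So we may take $u,v$ to be polynomials. By Sard's theorem, after adding a small constant to $u$, we may assume that $0$ is a regular value of $u-v$.

The functions $g_\tau:=-\tau\log(e^{-u/\tau}+e^{-v/\tau})$ converge uniformly to $\min\{u,v\}$ as $\tau\downarrow0$. With $\theta:=(1+e^{(u-v)/\tau})^{-1}$,
$$g_\tau'=\theta u'+(1-\theta)v',\qquad g_\tau''=\theta u''+(1-\theta)v''-\frac{\theta(1-\theta)}\tau(u'-v')\otimes(u'-v').$$
Suppose that $g_{\tau_j}$ violates (3.4) at $z_j\in B$, where $\tau_j\to0$. We may assume that $z_j\to z$ and that the corresponding weights converge to some $\theta_*$.

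If $\theta_*=1$, then $u(z)\le v(z)$, and passing to the limit shows that $u$ violates (3.4) at $z$. The case $\theta_*=0$ is symmetric. If $0<\theta_*<1$, then $u(z)=v(z)$, so $u'(z)\neq v'(z)$, and $g_{\tau_j}''(z_j)[\zeta,\zeta]\to-\infty$ for some $\zeta$. Each case gives a contradiction. □

In particular, the minimum of finitely many elements of $\mathcal G(Z,R)$ is a uniform limit on $B$ of $C^\infty$ elements of $\mathcal G(Z,R)$. The next proof is in the spirit of Perron's method and of Burkholder's extremal functions for martingale inequalities.

**Lemma 3.7.** *If $c>\Omega_X(a,b,R)$, then there are a finite-dimensional quotient $Z$ of $X$ and a $C^\infty$ function $u\in\mathcal G(Z,R)$ with $u(0)<c$.*

*Proof.* Put $w_Z(z):=\inf\{u(z):u\in\mathcal G(Z,R)\}$ for $z\in B$, and $w_Z:=0$ outside $B$. Constants greater than $c$ belong to $\mathcal G(Z,R)$, so $0\le w_Z\le c$. We claim that
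$$w_Z(z)\le\tfrac12\big(w_Z(z+\zeta)+w_Z(z-\zeta)\big)+\tfrac b2\|\zeta\|^2, \tag{3.5}$$
$$w_Z(z)\le w_Z(z+\zeta)+a\|\zeta\|\qquad\text{if }a<\infty. \tag{3.6}$$
Only the case $z\in B$, $\zeta\neq0$ needs proof.

Take $c_\pm>w_Z(z\pm\zeta)$. By Lemma 3.6, there is $v\in\mathcal G(Z,R)$ with $v(z\pm\zeta)<c_\pm$ for those of the points $z\pm\zeta$ that lie in $B$. Write the points of $Z$ as $z+t\zeta+\eta$, where $\eta$ ranges over a complement of $\mathbb R\zeta$ with a Euclidean norm. For $\kappa>\frac b2\|\zeta\|^2$ and $\Lambda>0$ put
$$g(t):=\frac{1+t}2c_++\frac{1-t}2c_-+\kappa(1-t^2),\qquad\rho:=|\eta|^4+(|t|-1)_+^4,\qquad u:=g+\Lambda\rho.$$
We examine $u\in C^2(Z)$ on three sets that cover $B$.

- On $\{|t|\le1\}$ we have $u>0$ and $u''[\zeta,\zeta]=-2\kappa<-b\|\zeta\|^2$.
- The set $\{|t|\ge1,\ \rho\le\delta\}$ shrinks to the points $z\pm\zeta$ as $\delta\to0$. Fix $\delta>0$ so small that $u\ge g>v$ on its intersection with $B$.
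- On $B\cap\{\rho\ge\delta\}$ we have $u>c$ once $\Lambda$ is large.

Thus $u$ and $v$ are positive on $B$ and satisfy the hypothesis of Lemma 3.6. Hence $w_Z(z)\le u(z)=\frac12(c_++c_-)+\kappa$, which proves (3.5).

For (3.6), repeat the argument with
$$\kappa>a\|\zeta\|,\qquad g(t):=c_++\kappa(1-t),\qquad\rho:=|\eta|^4+(t-1)_+^4,$$
and with $t$ in place of $|t|$. On $\{t\le1\}$ we now have $u>0$ and $u'\zeta=-\kappa$, so $\|u'\|>a$. We obtain $w_Z(z)\le c_++\kappa$, which proves (3.6).

Suppose that $w_Z(0)=c$ for every nonzero finite-dimensional quotient $Z$ of $X$. Let $T_Z:X\to Z$ be the quotient mappings, directed by decreasing kernels. By (3.5) and (3.6),
$$\varphi:=\liminf_Z\,(c-w_Z\circ T_Z)\in\mathcal P_X(a,b),\qquad\varphi\ge0,\qquad\varphi(0)=0.$$
If $\|x\|>R$, then eventually $\|T_Zx\|>R$ by the Hahn–Banach theorem, so $\varphi(x)=c$. This contradicts $c>\Omega_X(a,b,R)$. Hence $w_Z(0)<c$ for some $Z$, and Lemma 3.6 allows us to choose $u$ of class $C^\infty$. □

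## 4 Proofs of the main results

*Proof of Theorem 2.1.* Put $a:=\Delta/R$. If $\Delta>0$, take $\widehat x$ and $\varphi$ from Lemma 3.1 with $b=\infty$. If $\Delta=0$, take $\widehat x=x_0$ and $\varphi=0$. Define $A,N,Y,\pi,W$ at $\widehat x$ as in Lemma 3.5.

Suppose that the restriction of $f_0'(\widehat x)$ to $N$ has norm at most $a$. Extend it to $\xi\in X^*$ with $\|\xi\|\le a$. Then $\xi=f_0'(\widehat x)+A^*\nu$ for some $\nu$, and it remains to normalize $(1,\nu)$.

Otherwise there is a unit vector $v\in N$ with $f_0'(\widehat x)v<-a$. The mappings
$$W\ni w\mapsto t^{-1}(I-\pi)F(\widehat x+tv+tw)\in AX$$
converge to $A|_W$ uniformly on bounded sets as $t\downarrow0$. By (B), there are points $y_t=\widehat x+tv+o(t)$ in $\widehat x+\mathbb Rv+W$ with $F(y_t)\in Y$. For small $t$ we have $f_0(y_t)<f_0(\widehat x)-a\|y_t-\widehat x\|$, so $y_t\notin\mathcal M$ by the local minimality of $\widehat x$. Let $\mu\in Y$ be a cluster point of $F(y_t)/|F(y_t)|$. Then $\lambda=(0,\mu)$ satisfies $L_x(\widehat x,\lambda)=0$ and has the required properties. □

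*Proof of Theorem 2.2.* Assertion (i) follows from Lemmas 3.1 and 3.5.

For (ii), take $Z$ and $u$ from Lemma 3.7 and put $f_0:=u\circ T_Z$. This function is positive on $B_X(0,R)$, so $\Delta(0,R)\le f_0(0)<c$. If $x\in B_X(0,R)$ and $f_0(x)\le f_0(0)$, then the second or the third alternative in (3.4) holds at $T_Zx$. We have $\|f_0'(x)\|=\|u'(T_Zx)\|$, and every $\zeta\in Z$ has preimages with norms arbitrarily close to $\|\zeta\|$. So $x$ is not $(a,b)$-stationary. □

*Proof of Theorem 2.3.* (i) Consider the Huber function
$$\varphi(x):=\inf_{z\in X}\Big(a\|z\|+\frac b{2K}\|x-z\|^2\Big)=\int_0^{\|x\|}\min\{a,bt/K\}\,dt.$$
It is $a$-Lipschitz. It is also an infimum of functions in $\mathcal P_X(\infty,b)$, so it belongs to $\mathcal P_X(a,b)$. This proves (2.3).

(ii) We first show that for $\|x\|=r>0$ and $0<\tau<1$ there is $h\in X$ with
$$\|h\|=\tau r,\qquad\|x\pm h\|=r\vartheta(\tau),\qquad\vartheta(\tau)=1+K\tau^2/2+o(\tau^2),$$
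where $\vartheta$ does not depend on $x$. In a Hilbert space take $h\perp x$.

Now let $X\subset L_p[0,1]$ be the annihilator of $g_1,\dots,g_d\in L_{p'}[0,1]$. By Lyapunov's convexity theorem, there is a measurable function $\sigma$ with values $\pm1$ such that $\int\sigma|x|^p=0$ and $\int\sigma xg_i=0$ for all $i$. Then $h:=\tau\sigma x$ is suitable, with $\vartheta(\tau)^p=\frac12\big((1+\tau)^p+(1-\tau)^p\big)$.

Let $\varphi$ be any function in the definition of $\Omega_X(a,b,R)$, and put $\omega(r):=\inf_{\|x\|=r}\varphi(x)$. Then $\omega$ is $a$-Lipschitz, $\omega(0)=0$, and
$$\omega(r\vartheta(\tau))\le\omega(r)+\tfrac b2\tau^2r^2.$$
Hence $\omega'(r)\le\min\{a,br/K\}$ almost everywhere. Since $\inf_{\|x\|>R}\varphi(x)\le\omega(R)$, equality holds in (2.3).

(iii) If $X$ is 2-smoothable, apply the construction in (i) to an equivalent $K$-smooth norm not exceeding $\|\cdot\|$. This gives $\Omega_X(a,b,R)>0$ for finite $a$, and hence for $a=\infty$.

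Conversely, let $\varphi\in\mathcal P_X(\infty,b)$ be nonnegative, with $\varphi(0)=0$ and $\inf_{\|x\|>R}\varphi(x)>0$. Every dyadic martingale satisfies $\mathbb E\varphi(M_n)\le\frac b2\sum_j\mathbb E\|d_j\|^2$. By scaling, there is $C$ such that
$$\mathbb P(\|M_n\|>t)\le Ct^{-2}\sum_j\mathbb E\|d_j\|^2\quad\forall t>0. \tag{4.1}$$

We pass to the strong inequality by a standard stopping argument (cf. [14]). For $i\in\mathbb Z$, let $\tau_i$ be the first $j\le n$ with $\|M_j\|>2^i$, or $n$ if there is none. Put $d^*:=\max_j\|d_j\|$. If $\|M_n\|>2^{i+2}$ and $d^*\le2^i$, then $\|M_{\tau_{i+2}}-M_{\tau_i}\|>2^{i+1}$. Apply (4.1) to the dyadic martingale with differences $\mathbf 1_{\{\tau_i<j\le\tau_{i+2}\}}d_j$. This gives
$$\mathbb P(\|M_n\|>2^{i+2})\le\mathbb P(d^*>2^i)+C4^{-i}\,\mathbb E\sum_{\tau_i<j\le\tau_{i+2}}\|d_j\|^2.$$
Multiply by $4^i$ and sum over $i$. Each $j$ lies in at most two of the intervals $(\tau_i,\tau_{i+2}]$, and $(d^*)^2\le\sum_j\|d_j\|^2$. So $\mathbb E\|M_n\|^2\le C'\sum_j\mathbb E\|d_j\|^2$, and Theorem 3.2 applies. □

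*Proof of Theorem 2.4.* (i) By Theorem 2.3(iii), $\Omega_X(1/n,1/n,1)>0$. This number is at most $1/n$. Choose $x_0^n\in\mathcal M$ with
$$f_0(x_0^n)\le\inf_{\mathcal M}f_0+\Omega_X(1/n,1/n,1),$$
and apply Theorem 2.2(i) at $x_0^n$ with $R=1$.

(ii) We construct by induction finite-dimensional normed spaces $Z_n$, closed balls $B_n\subset Z_n$, bounded linear operators $T_n:X\to Z_n$, finite-dimensional subspaces $E_n\subset X$, and functions $u_n,\chi_n\in C^\infty(Z_n)$ with the following properties.

1. $T_nE_j=\{0\}$ whenever $j\neq n$.
2. $0\le\chi_n\le1$, $\chi_n=1$ outside $B_n$, and $\chi_n(T_nx)=0$ for $\|x\|\le n$.
3. For every $z\in B_n$ there is a unit vector $h\in E_n$ with $u_n''(z)[T_nh,T_nh]<-2$.
4. $0\le u_n\le c_n:=2^{-n}/\max\{1,C_1,\dots,C_{n-1}\}$, where $C_j:=\sup_x\|(\chi_j\circ T_j)''(x)\|<\infty$.

Suppose that the objects with indices less than $n$ have been chosen. Take a closed subspace $X_n\subset\bigcap_{j<n}\ker T_j$ of finite codimension in $X$ that meets $E_1+\dots+E_{n-1}$ only at zero. Let $\pi_n:X\to X_n$ be a bounded projection vanishing on $E_1+\dots+E_{n-1}$, and put $R_n:=n\|\pi_n\|+1$.

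The space $X_n$ is not 2-smoothable, so $\Omega_{X_n}(\infty,2,2R_n)=0$ by Theorem 2.3(iii). Lemma 3.7 with $a=\infty$, $b=2$, $c=c_n$ gives a quotient mapping $T:X_n\to Z_n$ and a function $u\in\mathcal G(Z_n,2R_n)$ with $u(0)<c_n$. Put $T_n:=T\pi_n$ and $B_n:=B_{Z_n}(0,R_n)$.

For $z\in B_n$, the translate $u(\cdot-z)$ belongs to $\mathcal G(Z_n,R_n)$ and is less than $c_n$ near $z$. By compactness and Lemma 3.6, there is a $C^\infty$ function $u_n\in\mathcal G(Z_n,R_n)$ with $u_n<c_n$ on $B_n$. Multiplying it by a suitable cutoff equal to one near $B_n$, we obtain property 4.

At each point of $B_n$, the function $u_n$ must satisfy the third alternative in (3.4). So the inequality in property 3 holds for some unit vector $h\in X_n$. By compactness, finitely many such vectors suffice for all of $B_n$. Let $E_n$ be their span. Properties 1 and 3 now hold. Since $\|T_nx\|\le R_n-1$ for $\|x\|\le n$, a function $\chi_n$ with property 2 exists. This completes the induction.

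Define
$$f(x):=\sum_{n\ge1}u_n(T_nx)\prod_{j<n}\chi_j(T_jx).$$
On $B_X(0,n)$ all terms with index greater than $n$ vanish. Hence $f\in C^\infty(X)$, and $0\le f\le1$ by property 4.

Fix $x\in X$, and let $n$ be the first index with $T_nx\in B_n$. Then $\chi_j(T_jx)=1$ for $j<n$. Choose $h$ by property 3 for $z=T_nx$. By property 1,
$$f(x+th)=\mathrm{const}+u_n(T_n(x+th))+S\,\chi_n(T_n(x+th)),$$
where $S$ does not depend on $t$ and $0\le S\le\sum_{j>n}c_j$. Property 4 gives $SC_n\le1$. Therefore $f''(x)[h,h]<-2+SC_n\le-1$. □
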